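# Noisy Nodes Change the Exponent: Round-Trip Link Selection and Fidelity Estimation under Weak Gate Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network benchmarking estimates the fidelity of a quantum link at a cost independent of its dimension, and it tolerates preparation and measurement errors. Noise in the nodes' own gates, however, biases the estimate and can reverse the ranking of links. We show that, for round-trip fidelity, this bias can be made arbitrarily small without tomography. Suppose that each Clifford gate is an unknown, gate-dependent channel within diamond distance $\gamma\le10^{-3}$ of ideal, and that preparation and measurement have constant contrast. We estimate the fidelity of any memoryless link to any accuracy $\varepsilon$ with $O(\varepsilon^{-2-1200\gamma})$ bounces, in every dimension, even if the gate and link noise is redrawn independently for each shot. We identify the best link with $\tilde O(\sum_i\Delta_i^{-2-1200\gamma})$ bounces, where the $\Delta_i$ are the gaps. An excess of order $\gamma$ in the exponent is necessary for adaptive protocols without ancillas or mid-circuit measurements. On a single qubit with fluctuating noise, they need $\Omega(\sum_i\Delta_i^{-2-\gamma/32})$ bounces in the worst case. The same holds for static noise in large dimension $d$, with a constant depending on $\gamma$, unless they make more than $d^{1/5}$ shots.**

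***Index Terms*—Quantum Networks, Link Selection, Fidelity Estimation, Gate-Dependent Noise**

## I. Introduction

Two nodes of a quantum network are often joined by several links of unknown quality. Before sending valuable states, the nodes would like to find the best link and learn its fidelity. Liu, Li, Wang and Lui [1] treat this task as best arm identification. Their algorithm, LinkSelFiE, spends $\tilde O(\sum_i\Delta_i^{-2})$ *bounces*, or round trips, where $\Delta_i$ is the gap between link $i$ and the best link.

LinkSelFiE obtains its estimates from the network benchmarking protocol of Helsen and Wehner [2]. Those authors name three properties that one would want from such a protocol. Its cost should not grow exponentially with the number of qubits sent. It should tolerate state preparation and measurement (SPAM) errors. Its result should also be independent of the noise in the local gates. They obtain the first two properties and set the third aside as impossible [2, Sec. III].

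The missing property matters for selection. Gate errors interfere differently with different links, so they change the ranking, and more data does not help. Interleaved randomized benchmarking suffers from the same systematic error [3]–[5]. Self-consistent tomography removes it for general noise [6], [7], but at a cost exponential in the number of qubits.

We show that all three properties can be obtained for the round-trip fidelity of a link, provided that the gate noise $\gamma$ is below a constant threshold. We also determine the price. Our results are the following.

- **A twirl made of noisy gates.** For $\gamma\le10^{-3}$, we construct one signed distribution over gate sequences that reproduces the ideal Clifford twirl to any prescribed accuracy. It works simultaneously for all gate-dependent noise of strength $\gamma$, and its total weight does not depend on the dimension (Theorem 1).
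- **Link selection without an error floor.** Under the same condition, and with constant SPAM contrast, the best round-trip link can be found with $\tilde O(\sum_i\Delta_i^{-2-1200\gamma})$ bounces, however small the gaps are (Theorem 2).
- **A lower bound of the same form.** Protocols that run one gate sequence per shot and then measure need $\Omega_\gamma(\sum_i\Delta_i^{-2-\gamma/32})$ bounces in the worst case. This holds for a qubit with fluctuating noise, and for static noise if the number of shots is bounded independently of the dimension (Theorem 3).

In these two settings the optimal exponent is therefore $2+\Theta(\gamma)$. The familiar inverse-square law fails for every $\gamma>0$.

Section II recalls network benchmarking, and Section III states the model. Sections IV and V give the upper and lower bounds. Section VI discusses earlier work, and Section VII concludes. The proofs are in the Appendix.

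## II. Background

### A. Channels and Average Fidelity

A register has dimension $d=2^n$. Let $V$ be the space of traceless complex $d\times d$ matrices, with the trace norm. Every quantum channel restricts to a contraction on $V$. We give $\mathrm{End}(V)$, and the space of linear maps on $\mathrm{End}(V)$, their induced norms. For $X\in\mathrm{End}(V)$, put

$$p(X)=\frac{\operatorname{tr}_V X}{d^2-1}.$$

The average fidelity of a channel $\mathcal N$ is $p(\mathcal N)+(1-p(\mathcal N))/d$. It therefore suffices to estimate and compare the parameters $p$.

Let $\mathbb G$ be the Clifford group modulo phases, and let $G_g$ be the ideal channel of $g\in\mathbb G$. Since $\mathbb G$ is a unitary 2-design, its *twirl* is

$$\mathcal P(X):=\mathbb E_g\,G_g^{-1}XG_g=p(X)\,\mathrm{id}_V. \tag{1}$$

### B. Network Benchmarking

Network benchmarking passes a register back and forth between nodes S and D and applies a random Clifford gate at each visit. Suppose that the two directions of the link are $\mathcal E^{\to}$ and $\mathcal E^{\leftarrow}$, and that every gate at S or D is followed by a fixed channel $\Lambda_S$ or $\Lambda_D$. The signal then decays by the factor

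$$p(\mathcal E^{\to}\Lambda_S)\,p(\mathcal E^{\leftarrow}\Lambda_D) \tag{2}$$

per bounce [2]. The function $p$ is not multiplicative, so dividing by $p(\Lambda_S)p(\Lambda_D)$ does not remove the gate noise.

## III. Model

### A. Problem Definition

Nodes S and D share $L\ge2$ links. Link $i$ consists of arbitrary channels $\mathcal E_i^{\to}$ and $\mathcal E_i^{\leftarrow}$. Its *round-trip channel* is $\mathcal N_i=\mathcal E_i^{\leftarrow}\mathcal E_i^{\to}$.

When S requests the gate $g$, it obtains an unknown channel $\phi(g)$ with

$$\|\phi(g)-G_g\|_\diamond\le\gamma. \tag{3}$$

The gates at D satisfy the same bound. Only $\gamma$ is known. The noise may be coherent, non-unital and different for every gate. We call it *gate-independent* if $\phi(g)=\Lambda G_g$ for a single channel $\Lambda$ at each node.

Node S can prepare two unknown states $\rho_+,\rho_-$. A designated set of its measurement outcomes has an unknown effect $0\le M\le I$. We assume only that the *contrast* satisfies

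$$A:=\operatorname{tr}[M(\rho_+-\rho_-)]\ge\tfrac12 .$$

The noise is *static* if all channels are fixed. It is *fluctuating* if the gate and link channels are drawn afresh for each shot from a fixed unknown joint distribution, always subject to (3), and stay constant during the shot. Preparation and measurement are fixed in both cases. The quality of link $i$ is $p_i=p(\mathcal N_i)$, averaged over the fluctuations if there are any. If either direction is depolarizing, then $p(\mathcal N_i)=p(\mathcal E_i^{\to})p(\mathcal E_i^{\leftarrow})$, which is what (2) measures with perfect gates.

**Motivating Example.** Let $Z_\alpha$ be the qubit rotation by angle $\alpha$ about the $z$ axis, so that $p(Z_\alpha)=(1+2\cos\alpha)/3$. Take $\Lambda_S=Z_\gamma$, perfect gates at D, and perfect return channels. For $0<\alpha<1$, let the two forward channels be $Z_\alpha$ and $Z_{-\alpha-\gamma}$. Link 1 is better. Yet (2) assigns $p(Z_{\alpha+\gamma})$ to link 1 and $p(Z_{-\alpha})$ to link 2, so the two true values are exchanged. An algorithm that reliably finds the largest decay factor reliably selects the wrong link.

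**Why the round trip.** Under (3) alone, no protocol can rank one-way fidelities. Start with perfect gates and forward channels $Z_\alpha$ and $Z_{-\alpha-\gamma/2}$, and rotate the reference frame of D by $\gamma/2$. This preserves (3) and all observable statistics, but it exchanges the two forward fidelities. The round-trip fidelity does not depend on the frame. Remark 1 treats one-way selection under gate-independent noise.

### B. Bandit Formulation

A *shot* prepares the register, applies any finite sequence of gates and transmissions, and measures once. Gates may be applied at either node, and one shot may use several links. There are no ancillas or intermediate measurements. A *protocol* chooses its shots adaptively and may use randomness. Its *cost* is the number of bounces, counted as transmissions from S to D. This class contains network benchmarking, LinkSelFiE, interleaved benchmarking and standard gate set tomography.

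Assume that the best link is unique, label it 1, and put $\Delta_i=p_1-p_i$. A protocol is *$\delta$-correct* on a class of instances if it outputs the best link with probability at least $1-\delta$ on each of them.

## IV. Algorithms

### A. Algorithm Design

A *word* $a$ is a finite sequence of gate labels. We write $|a|$ for its length and $\phi(a)$ for the corresponding product of noisy gates. We seek weights $\Omega(a,b)$, independent of the noise, such that

$$\sum_{a,b}\Omega(a,b)\,\phi(a)X\phi(b)\approx p(X)\,\mathrm{id}_V .$$

The construction has three steps.

First, conjugation by a noisy gate and its *exact algebraic inverse* preserves the trace. This lets us express the ideal twirl exactly as a power series in the defects $\phi(r)-\mathrm{id}$, where $r$ ranges over words of length two or three whose ideal product is the identity.

Second, we make the series cheap to sample. A defect is a small operator, but it has weight 2 as a signed combination of experiments, and the series need not converge absolutely at that weight. We replace each defect by a damped version that repeats $r$ a geometrically distributed number of times. The damping is controlled by a complex parameter $u$. On the whole line $\operatorname{Re}u=40$, the damped series has weight at most 2.

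Third, we recover the undamped value at $u=0$ by a contour integral. For the actual gates, the series is analytic on a disc of radius $1/(4\gamma)$. The extrapolation distance is thus only an $O(\gamma)$ fraction of the radius, and this fraction becomes the excess in the exponent.

Theorem 1 below supplies weights for any bias $\beta$, with total weight at most $\Gamma=2\beta^{-600\gamma}$. We use them as follows.

**Subroutine** $\texttt{Estimate}(i,e,\delta')$

1. Set $\beta=e/4$ and $T=\lceil32\,\Gamma^2e^{-2}\ln(2/\delta')\rceil$.
2. Repeat $T$ times:
   - Draw $(a,b)$ with probability $|\Omega(a,b)|/\Gamma$. With the remaining probability, record 0 and skip the shot.
   - Draw a uniform sign $\varsigma$. Prepare $\rho_\varsigma$, run $b$, bounce once over link $i$, run $a$, and measure.
   - Record $2\Gamma\varsigma\operatorname{sgn}\Omega(a,b)$ if the effect $M$ occurs, and 0 otherwise.
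3. Return the average of the records.

**Algorithm 1: Link selection with noisy nodes**

1. Set $\mathcal S=\{1,\dots,L\}$.
2. For $s=1,2,\dots$, while $|\mathcal S|>1$:
   - For each $i\in\mathcal S$, set $\hat m_i=\texttt{Estimate}\big(i,2^{-s},\delta/(2Ls(s+1))\big)$.
   - Remove every $i$ with $\hat m_i<\max_{j\in\mathcal S}\hat m_j-2^{1-s}$.
3. For the remaining link $i$, set $\hat m=\texttt{Estimate}(i,\varepsilon/8,\delta/4)$.
4. Measure $\rho_\pm$ directly to obtain an estimate $\hat A$ of $A$, with accuracy $\varepsilon/8$ and confidence $1-\delta/4$.
5. Output $i$ and $\hat m/\hat A$.

The elimination schedule is that of [1], [8]. Node D only returns the register and applies no gates.

### B. Theoretical Analysis

**Theorem 1 (Twirling with Noisy Gates).** *Let $0<\gamma\le10^{-3}$, $0<\beta<1$ and $\Gamma=2\beta^{-600\gamma}$. There are real weights $\Omega(a,b)$ on pairs of words, depending only on $\mathbb G$, $\gamma$ and $\beta$, with*

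$$\sum_{a,b}|\Omega(a,b)|\le\Gamma,\qquad \sum_{a,b}|\Omega(a,b)|\,(|a|+|b|)=O(\Gamma/\gamma),$$

*such that for every family of channels satisfying (3) and every $X\in\mathrm{End}(V)$,*

$$\Big\|\sum_{a,b}\Omega(a,b)\,\phi(a)X\phi(b)-p(X)\,\mathrm{id}_V\Big\|\le\beta\|X\|.$$

The proof is in Appendix A. The next two statements follow from it and are proved in Appendix B.

**Corollary 1 (Confidence Interval).** *In the model of Section III with $\gamma\le10^{-3}$, and for $0<e\le1$, the output of $\texttt{Estimate}(i,e,\delta')$ is within $e$ of $Ap_i$ with probability at least $1-\delta'$. The subroutine uses $O(e^{-2-1200\gamma}\log(2/\delta'))$ repetitions. Each repetition uses at most one bounce and, on average, $O(1/\gamma)$ gates.*

**Theorem 2 (Cost Complexity of Algorithm 1).** *Consider the model of Section III with $\gamma\le10^{-3}$ and static or fluctuating noise, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs link 1 and an estimate within $\varepsilon$ of $p_1$, and its numbers of bounces and shots are both*

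$$O\left(\sum_{i=2}^L\frac{1}{\Delta_i^{2+1200\gamma}}\log\Big(\frac L\delta\log\frac4{\Delta_i}\Big)+\frac{1}{\varepsilon^{2+1200\gamma}}\log\frac2\delta\right).$$

*The implied constant is absolute.*

**Remark 1 (One-way selection).** Suppose that the noise is static and gate-independent, as in [2], with $\gamma\le10^{-3}$. Suppose also that D has an effect $M'$ with $\operatorname{tr}[M'\Lambda_D(\rho_+-\rho_-)]\ge1/2$. Then the link with the best *forward* fidelity can be selected at the cost given by the first term of Theorem 2, with forward gaps in place of $\Delta_i$. Appendix B gives the modification.

## V. Performance Limits

Theorem 2 exceeds the inverse-square cost by a power proportional to $\gamma$. The next theorem shows that such a power is necessary.

**Theorem 3 (Lower Bound).** *Let $0<\gamma\le1/4$, $0<\delta\le1/10$ and $\eta_2,\dots,\eta_L\in(0,1/50]$. Consider protocols as defined in Section III-B. There are an absolute constant $c>0$ and a constant $c_\gamma>0$, depending only on $\gamma$, with the following properties.*

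*(a) Let $d=2$. Every protocol that is $\delta$-correct under fluctuating noise has expected cost at least*

$$c\sum_{i=2}^L\Delta_i^{-2-\gamma/32}\log\frac1\delta$$

*on an instance with gaps $\Delta_i=\eta_i$.*

*(b) Let $d$ be sufficiently large in terms of $\gamma,\eta_2,\dots,\eta_L$. For every protocol that is $\delta$-correct under static noise, there is a static instance with $\Delta_i\in[\eta_i,3\eta_i]$ on which either the expected number of shots exceeds $d^{1/5}$, or the expected cost is at least*

$$c_\gamma\sum_{i=2}^L\Delta_i^{-2-\gamma/32}.$$

*Both parts hold even if the protocol need only be correct for gate-independent noise and perfect return channels.*

The proof is in Appendices C and D. Shots may be arbitrarily long, and in (b) the protocol sees the full $d$-valued measurement outcome. Since the return channels are perfect, the bounds also apply to one-way selection. Taking $L=2$ gives the same exponent for estimation, because two estimates decide a comparison. Some alternative like the one in (b) is needed, since tomography attains the inverse-square rate for static noise in a fixed dimension [6].

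The obstruction is a hidden correlation between gate noise and link noise. Let $z$ be the attenuation caused by one gate. In the hard instances, a shot can learn about the link only after a gate has acted. The observations therefore weight the link's quality by bounded analytic functions of $z$ that vanish at $z=0$. The fidelity corresponds to the constant weight 1, so it must be extrapolated. In (a), $z$ varies between shots. In (b), it varies between the modes of an unknown basis.

## VI. Related Work

Liu et al. [1] study link selection with the decay factor of [2] as the reward. Interleaved randomized benchmarking [3] tries to separate a target from the twirling gates by a reference experiment. Its systematic error can be bounded using unitarity [4] and reduced by easier twirling gates [5], but it does not vanish with more data. Under gate-dependent noise, the decay rate of ordinary randomized benchmarking is well understood, as are the frame ambiguities in its interpretation [9], [10].

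Gate set tomography [6] and spectral tomography [7] recover frame-independent quantities, including the trace of a channel, with resources that grow at least polynomially in $d$. We know of no earlier method that reaches arbitrary accuracy under general gate-dependent noise at a cost independent of $d$. We also know of no earlier lower bound for this problem with exponent above 2. Our approach relies on a special feature of links: the ideal round trip is the identity, which looks the same in every frame.

Signed sampling and noise extrapolation come from error mitigation [11]. The closest methods combine noise-amplified circuits without learning the noise [12], [13]. They require a way to scale the noise, or a pulse inverse together with a truncated Magnus expansion. Theorem 1 requires only (3), although it produces just the twirl and not an arbitrary ideal circuit.

Several mathematical ideas are borrowed. Correcting an almost idempotent element by a power series is standard in Banach algebras. Working with the defects of group relations follows the stability theory of approximate representations [14]. Our contour integral is a Carleman-type formula [15]. Sample complexity exponents that arise from analytic continuation also appear in population recovery [16], [17]. The estimate for a single hidden mode in Appendix D adapts the hybrid argument of [18].

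## VII. Conclusion

Weak gate noise does not limit the accuracy with which round-trip fidelities can be estimated and compared at a dimension-independent cost. For protocols without ancillas or intermediate measurements, it raises the worst-case exponent from 2 to $2+\Theta(\gamma)$.

Our constants are not optimized, and the threshold $10^{-3}$ concerns whole $n$-qubit Clifford gates, so we make no claim of immediate practicality. The exact coefficient of $\gamma$ remains open. So does the question of whether trusted quantum memory can restore the exponent 2.

## Appendix

### A. Proof of Theorem 1

**Step 1: an exact formula for the twirl.** By (3), each $\phi(g)$ is invertible on $V$, and $\|\phi(g)^{-1}-G_g^{-1}\|\le\gamma/(1-\gamma)$. Define

$$\mathcal T(X)=\mathbb E_g\,\phi(g)^{-1}X\phi(g),\qquad \mathcal D=\mathcal T-\mathcal P.$$

Comparison with (1) gives $\|\mathcal D\|\le3\gamma$. Conjugation fixes the identity and preserves the trace, so $\mathcal T\mathcal P=\mathcal P\mathcal T=\mathcal P$. Hence $\mathcal P\mathcal D=\mathcal D\mathcal P=0$ and $\mathcal T-\mathcal T^2=\mathcal D-\mathcal D^2$.

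Let $J(q)=(1-\sqrt{1-4q})/2$. Its Taylor coefficients are nonnegative, $J(1/4)=1/2$, and $J(w-w^2)=w$ as a power series. Since $\|\mathcal D\|+\|\mathcal D\|^2<1/4$, we may substitute $w=\mathcal D$ and obtain

$$\mathcal P=\mathcal T-J(\mathcal T-\mathcal T^2). \tag{4}$$

**Step 2: rewriting the formula in terms of defects.** Write $[g]$ for the one-letter word $g$. Define

$$r_g=[g^{-1}][g],\qquad r_{g,h}=[(gh)^{-1}][g][h].$$

The operators $R_g=\phi(r_g)$ and $R_{g,h}=\phi(r_{g,h})$ are within $3\gamma$ of the identity, and

$$\phi(g)^{-1}=R_g^{-1}\phi(g^{-1}),\qquad \phi(g)\phi(h)=\phi(gh)\,R_{gh}^{-1}R_{g,h}. \tag{5}$$

Let $\mathfrak W$ be the Banach algebra of absolutely summable complex combinations of words, with the $\ell_1$ norm. Let $\mathfrak A$ be the corresponding algebra of pairs of words, with product $(a,b)(a',b')=(aa',b'b)$. We extend the pair notation bilinearly. Evaluating $(a,b)$ as the map $X\mapsto\phi(a)X\phi(b)$ is a contractive homomorphism on $\mathfrak A$.

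Let $x=(x_g,x_{g,h})$ be any family in $\mathfrak W$ whose members have norm at most $1/20$. Define

$$
\begin{aligned}
c_{g,h}&=(1+x_{gh})^{-1}(1+x_{g,h}), & t_g&=\big((1+x_g)^{-1}[g^{-1}],\,[g]\big),\\
q&=\mathbb E_{g,h}\big(1-(c_{g,h}^{-1},c_{g,h})\big)\,t_{gh}, & \Theta(x)&=\mathbb E_g\,t_g-J(q).
\end{aligned}
$$

Neumann series give $\|t_g\|\le20/19$ and $\|c_{g,h}^{\pm1}-1\|\le2/19$. Therefore

$$\|q\|\le\Big(\big(\tfrac{21}{19}\big)^2-1\Big)\tfrac{20}{19}<\tfrac14,\qquad \|\Theta(x)\|\le\tfrac{20}{19}+\tfrac12<2. \tag{6}$$

These bounds require no relations among the members of $x$.

The same definitions and bounds apply to families in $\mathrm{End}(V)$, with $[g]$ read as $\phi(g)$ and pairs read as left and right multiplication. Take $x_g=R_g-1$ and $x_{g,h}=R_{g,h}-1$. By (5), $t_g$ is then the map $X\mapsto\phi(g)^{-1}X\phi(g)$, and $(c_{g,h}^{-1},c_{g,h})\,t_{gh}=t_ht_g$. Since $gh$ is uniform, $q=\mathcal T-\mathcal T^2$. Equation (4) now gives $\Theta(x)=\mathcal P$.

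**Step 3: damping.** Put

$$\psi_u(r)=(r-1)\big(1-u(r-1)\big)^{-1}.$$

If $r$ is a nonempty word and $\operatorname{Re}u=40$, then in $\mathfrak W$,

$$\psi_u(r)=-\frac1{1+u}+\frac1{(1+u)^2}\sum_{m\ge1}\Big(\frac u{1+u}\Big)^{m-1}r^m.$$

Using $|1+u|^2-|u|^2=81$, we get

$$\|\psi_u(r)\|\le\frac1{|1+u|}\Big(1+\frac1{|1+u|-|u|}\Big)\le\frac1{41}+\frac2{81}<\frac1{20}. \tag{7}$$

Thus $\Theta_u:=\Theta(\psi_u(r_g),\psi_u(r_{g,h}))$ is an element of $\mathfrak A$ of norm at most 2. It does not depend on the noise.

For the actual operators $R\in\{R_g,R_{g,h}\}$ and $|u|\le1/(4\gamma)$, we have $\|\psi_u(R)\|\le12\gamma<1/20$. Hence

$$F(u):=\Theta(\psi_u(R_g),\psi_u(R_{g,h}))$$

is analytic on a neighbourhood of this disc and has norm at most 2 on it. By Step 2, $F(0)=\mathcal P$. On the chord $\operatorname{Re}u=40$ of the disc, $F(u)$ is the evaluation of $\Theta_u$.

**Step 4: extrapolation.** Let $w=4\gamma u$ and $k=\frac{10}3\ln(1/\beta)$. Apply Cauchy's formula on the boundary of the region $\{|w|\le1,\ \operatorname{Re}u\le40\}$:

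$$\mathcal P=\frac1{2\pi i}\oint F(u)\,e^{k(w+w^2/2)}\,\frac{80\,du}{u(80-u)}. \tag{8}$$

On the circular arc, $v=\operatorname{Re}w$ lies in $[-1,0.16]$, so

$$\operatorname{Re}(w+w^2/2)=v+v^2-\tfrac12\le-0.3.$$

There we also have $|u|\ge250$, and hence $|80/(80-u)|<1/2$. The arc therefore contributes at most $e^{-0.3k}=\beta$ in norm.

On the chord, write $u=40+iy$. Its contribution to (8) is the evaluation of

$$\Omega:=\int_{|40+iy|\le1/(4\gamma)}\Theta_u\,e^{k(w+w^2/2)}\,\frac{40\,dy}{\pi(1600+y^2)}\ \in\mathfrak A.$$

The last factor is a Cauchy probability density. On the chord,

$$\operatorname{Re}(w+w^2/2)\le160\gamma\,(1+80\gamma)\le180\gamma.$$

Thus $\|\Omega\|\le2e^{180\gamma k}=\Gamma$. The coefficients of $\Omega$ are real by the symmetry $y\mapsto-y$. This proves the weight and error bounds.

**Step 5: word length.** Fix $u$ on the chord. Give each word, or pair of words, of total length $\ell$ the weight $s^\ell$, where $s=1+c_0/|u|^2$. The weighted $\ell_1$ norms are still submultiplicative. In (7), the fraction $1/(|1+u|-|u|)$ is replaced by at most $s^3/(|1+u|-s^3|u|)$. The bound on $t_g$ gains a factor $s^2$.

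We have $|1+u|-|u|\ge40/|u|$, and the final inequalities in (6) and (7) are strict. So a sufficiently small absolute constant $c_0>0$ keeps the weighted norm of $\Theta_u$ at most 2. It follows that

$$\sum_{a,b}|\Theta_u(a,b)|\,(|a|+|b|)\le 2/\ln s=O(|u|^2).$$

Since $|u|^2=1600+y^2$, integration along the chord gives the bound $O(\Gamma/\gamma)$. ∎

### B. Proofs of Corollary 1, Theorem 2 and Remark 1

*Corollary 1.* Condition on the noise in one shot. The mean record is

$$\sum_{a,b}\Omega(a,b)\operatorname{tr}\big[M\,\phi(a)\mathcal N_i\phi(b)(\rho_+-\rho_-)\big].$$

The operator $\rho_+-\rho_-$ lies in $V$ and has norm at most 2. By Theorem 1, the mean is within $2\beta=e/2$ of $A\,p(\mathcal N_i)$. After averaging over the noise, it is within $e/2$ of $Ap_i$. The records are independent and lie in $[-2\Gamma,2\Gamma]$. Hoeffding's inequality bounds the probability of a further deviation $e/2$ by $2\exp(-Te^2/(32\Gamma^2))\le\delta'$. The gate count follows from the second bound in Theorem 1. ∎

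*Theorem 2.* By a union bound, all estimates have their stated accuracy with probability at least $1-\delta$. Assume this event. Link 1 is never removed, because $A>0$. Link $i$ is removed no later than the first phase with $4\cdot2^{-s}<\Delta_i/2$.

The phase costs grow geometrically, so link $i$ costs at most a constant times the $i$th summand in the theorem. Link 1 is sampled only while another link remains. Steps 3 and 4 of the algorithm give the last term. Finally, $|p_1|\le1$ and $\hat A\ge3/8$, so

$$|\hat m/\hat A-p_1|\le\frac{|\hat m-Ap_1|+|A-\hat A|}{\hat A}\le\varepsilon.\qquad∎$$

*Remark 1.* Run left words at D and right words at S. Let $r$ be the one-letter word that requests the identity gate at S, so that $\phi(r)=\Lambda_S$. Replace $\Theta_u$ by

$$\mathbb E_g\big([g^{-1}],\ (1+\psi_u(r))^{-1}[g]\big).$$

The bounds of Step 3 in Appendix A still hold. At $u=0$, the corresponding function $F$ sends $X$ to $\mathbb E_g\Lambda_DG_g^{-1}XG_g=p(X)\Lambda_D$. Step 4 then yields estimates of $A'p(\mathcal E_i^{\to})$, where $A'=\operatorname{tr}[M'\Lambda_D(\rho_+-\rho_-)]\ge1/2$ is common to all links. The elimination argument is unchanged. ∎

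### C. Proof of Theorem 3(a)

Put $\kappa=\gamma/8$. A *type* is a pair $(z,x)\in[1-2\kappa,1-\kappa]\times\{0,1\}^L$. Both parts of the theorem use the following distributions.

**Lemma 1 (Hidden Correlations).** *There are finitely supported laws $\mathsf Q_1,\dots,\mathsf Q_L$ on types such that, for each $i\ge2$:*

1. *Under $\mathsf Q_1$, $\mathbb Ex_1=\frac12$ and $\mathbb Ex_i=\frac12-3\eta_i$. Under $\mathsf Q_i$, $\mathbb Ex_i=\frac12+3\eta_i$.*
2. *The joint law of $z$ and $(x_l)_{l\ne i}$ is the same under $\mathsf Q_1$ and $\mathsf Q_i$.*
3. *Let $f(z,x)$ be a polynomial in $z$ with values in a finite-dimensional normed space, and suppose that $f(0,x)$ does not depend on $x$. Then*

$$\|\mathbb E_{\mathsf Q_i}f-\mathbb E_{\mathsf Q_1}f\|\le\sigma_i\sup_{z\in\mathbb C,\,|z|\le1,\;x}\|f(z,x)\|,\qquad \sigma_i:=40\,\eta_i^{1+\gamma/32}.$$

*Proof.* For $k\ge1$, let $z_j=1-\kappa-j\kappa/k$ for $1\le j\le k$. Define

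$$\mathsf B(z)=\prod_{j=1}^k\frac{z-z_j}{1-z_jz},\qquad \nu_k=-\sum_{j=1}^k\frac{\mathsf B(0)}{z_j\mathsf B'(z_j)}\,\delta_{z_j}.$$

For a polynomial $\psi$, integrate $\mathsf B(0)\psi(z)/(z\mathsf B(z))$ over the unit circle, where $|\mathsf B|=1$. The residue theorem gives

$$\Big\|\psi(0)-\int\psi\,d\nu_k\Big\|\le|\mathsf B(0)|\,\|\psi\|_\infty\le e^{-\kappa k}\|\psi\|_\infty, \tag{9}$$

where $\|\psi\|_\infty$ is the supremum on the unit disc. Since $1-z_jz_l\le4\kappa$ and $|z_j-z_l|=\kappa|j-l|/k$, the total variation of $\nu_k$ satisfies

$$\|\nu_k\|\le\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(8k)^{k-1}}{(k-1)!}\le22^k.$$

Let $k_i=\lfloor\frac14\ln(1/(48\eta_i))\rfloor$. Choose a finitely supported probability measure $\mu$ on $[1-2\kappa,1-\kappa]$ with $\mu\ge44^{-k}|\nu_k|$ for $1\le k\le\max_ik_i$. This is possible because $\sum_k2^{-k}\le1$.

If $\kappa k_i\ge1$, then (9) gives $\int d\nu_{k_i}\ge1/2$, and we set

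$$\tau_i=\frac{6\eta_i}{\int d\nu_{k_i}}\,\frac{d\nu_{k_i}}{d\mu}.$$

Otherwise we set $\tau_i=6\eta_i$. In both cases $\int\tau_i\,d\mu=6\eta_i$ and $|\tau_i|\le12\eta_i44^{k_i}\le1/4$. Moreover, whenever $\psi(0)=0$,

$$\Big\|\int\psi\,\tau_i\,d\mu\Big\|\le18\,\eta_ie^{-\kappa k_i}\|\psi\|_\infty\le\frac{\sigma_i}2\|\psi\|_\infty. \tag{10}$$

The first inequality follows from (9) in the first case and from $3e^{-\kappa k_i}>1$ in the second. The last uses $e^{-\kappa k_i}\le e^\kappa(48\eta_i)^{\kappa/4}$ and $\kappa\le1/32$.

Under $\mathsf Q_1$, draw $z\sim\mu$ and, independently, independent bits with the means in item 1. Under $\mathsf Q_i$, add $\tau_i(z)$ to the conditional probability that $x_i=1$. Items 1 and 2 follow. For item 3, apply (10) to the difference between $f$ at $x_i=1$ and at $x_i=0$, averaged over the other bits. ∎

*Proof of Theorem 3(a).* Draw a new type for each shot. Follow each gate by the depolarizing channel that multiplies Bloch vectors by $z$. This satisfies (3). Let $\mathcal E_l^{\to}$ be the Pauli channel with Bloch matrix $\operatorname{diag}(x_l/2,x_l/2,1/2)$. The return channels, the preparations $|0\rangle,|1\rangle$, and the computational basis measurement are perfect.

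Then $p_l=(\mathbb Ex_l+1/2)/3$. Under $\mathsf Q_1$, link 1 is best and the gaps are $\eta_i$. Under $\mathsf Q_i$, link $i$ is best.

Say that a shot *uses* link $i$ if it applies $\mathcal E_i^{\to}$. A shot that does not use link $i$ has the same outcome law under $\mathsf Q_1$ and $\mathsf Q_i$. If a shot uses link $i$ and contains $m$ gates, its $\pm1$ outcome has conditional mean $z^m\ell(x)$ for some function with $|\ell(x)|\le1/2$. When $m=0$, the state stays on the $z$ axis, so $\ell$ does not depend on $x$.

Lemma 1 therefore applies for every $m$. The outcome probabilities lie in $[1/4,3/4]$ and differ by at most $\sigma_i/4$. Their relative entropy is thus at most $\sigma_i^2$.

Let $N_i$ count the shots that use link $i$. The chain rule and data processing for relative entropy, as in [19], give

$$\sigma_i^2\,\mathbb E_{\mathsf Q_1}N_i\ge(1-2\delta)\ln\frac{1-\delta}{\delta}.$$

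The cost is at least $\sum_iN_i$, and $\sigma_i^2=1600\,\eta_i^{2+\gamma/16}$. Summing over $i$ proves (a). ∎

### D. Proof of Theorem 3(b)

Throughout, $o(1)$ refers to $d\to\infty$ with $\gamma$ and the $\eta_i$ fixed. All such estimates are uniform over shots and protocols.

**The instances.** For a Hermitian contraction $B$ with eigenvector $|0\rangle$, define the damping channel

$$\mathcal A_B(\rho)=B\rho B+\operatorname{tr}[(I-B^2)\rho]\,|0\rangle\langle0|.$$

We call the second term a *reset*. This channel fixes $|0\rangle\langle0|$, and $\mathcal A_B\mathcal A_{B'}=\mathcal A_{BB'}$ when $B$ and $B'$ commute.

Let $v_0=|0\rangle$, and let $v_1,\dots,v_{d-1}$ be the columns of a Haar-random unitary $W$ on $|0\rangle^\perp$. Under *prior $i$*, the modes $v_1,\dots,v_{d/2}$ receive independent types $(z_j,x_j)\sim\mathsf Q_i$. All other modes receive the *reference type* $(1-\kappa,(1,\dots,1))$. These choices are made once and stay fixed for all shots. Put

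$$K=\sum_jz_jv_jv_j^\dagger,\qquad \Pi_l=\sum_j(x_j)_l\,v_jv_j^\dagger.$$

The gates at both nodes are $\mathcal A_KG_g$. They satisfy (3), since

$$\|\mathcal A_K-\mathrm{id}\|_\diamond\le2\|K-I\|+\|I-K^2\|\le8\kappa=\gamma.$$

The forward links are $\mathcal A_{\Pi_l}$, and the return channels are perfect. The preparations are $|0\rangle$ and the result of applying a noisy bit flip to it. The measurement is in the computational basis, and with probability $\kappa$ its outcome is replaced by a uniform one. Outcome 0 gives contrast at least $(1-\kappa)(1-4\kappa)\ge1/2$.

We have

$$p_l=\frac{(\operatorname{tr}\Pi_l)^2-1}{d^2-1}\longrightarrow\frac{(1+\mathbb Ex_l)^2}4\quad\text{in probability}.$$

Under prior 1, the gaps converge to $\frac94\eta_i(1-\eta_i)$, so they lie in $[\eta_i,3\eta_i]$ with probability $1-o(1)$. Under prior $i\ge2$, link $i$ is uniquely best with probability $1-o(1)$.

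Transmissions before the first gate have no effect. Hence the final state of every shot has the form

$$\rho=\mathcal A_{B_m}G_{g_m}\cdots\mathcal A_{B_1}G_{g_1}(|0\rangle\langle0|),\qquad B_t=K\prod_{l\in I_t}\Pi_l, \tag{11}$$

where $I_t$ is the set of links used after gate $t$ and before the next gate or the measurement. Let $\bar P^i_\omega$ be the outcome law of the shot $\omega$, averaged over prior $i$.

Since $\|B_t\|\le1-\kappa$, the channel $\mathcal A_{B_t}$ is a mixture in which a complete reset has weight $\kappa$. It therefore contracts trace distances by the factor $1-\kappa$. By Cauchy–Schwarz,

$$\|\mathcal A_B(\varrho)-\mathcal A_{B'}(\varrho)\|_1\le4\|(B-B')\varrho^{1/2}\|_2$$

for every state $\varrho$. Running the same shot on two instances and telescoping gives

$$\|\rho-\rho'\|_1\le4\sum_{t=1}^m(1-\kappa)^{m-t}\big\|(B_t-B_t')(\varrho_t')^{1/2}\big\|_2, \tag{12}$$

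where $\varrho'_t$ is the state entering $\mathcal A_{B'_t}$ in the second instance.

We first show that a protocol with few shots learns nothing useful about the hidden basis.

**Lemma 2 (Decoupling of Shots).** *Suppose that a protocol makes at most $N=10d^{1/5}$ shots. Under prior $i$, its transcript is within $o(1)$ in total variation of the transcript obtained by answering each shot $\omega$ with a fresh sample from $\bar P_\omega^i$.*

*Proof.* Constants in this proof may depend on $\gamma$ and the $\eta_l$. Let $\xi$ be the list of random types. Let $P_{\omega,\xi}$ be the outcome law averaged over $W$ only. It does not depend on the order of the list.

Suppose that two lists differ in $r\ge1$ entries. Compare each with the list in which these entries have the reference type, and condition on the vectors of the other randomly typed modes. The comparison instance is then fixed. Each of the $r$ vectors is uniform on the unit sphere of a subspace of dimension at least $d/2$. With the comparison instance as the primed one, each squared norm on the right of (12) has mean at most $2r/d$. Thus

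$$\|P_{\omega,\xi}-P_{\omega,\xi'}\|_1=O(\sqrt{r/d}).$$

There are finitely many types, so two independent lists can be reordered to differ in $O(\sqrt d)$ entries on average. Consequently,

$$\mathbb E_\xi\sup_\omega\|P_{\omega,\xi}-\bar P^i_\omega\|_1=O(d^{-1/4}).$$

Now fix $\xi$ and the protocol's random choices. By (12), the probability of any set of outcomes is an $(8/\kappa)$-Lipschitz function of $W$ in the Hilbert–Schmidt norm. We use concentration on the unitary group [20, Sec. 5.3]: for an absolute constant $C$, every real $\ell$-Lipschitz function $f$ on $U(D)$ satisfies

$$\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{C\theta^2\ell^2/D}\qquad(\theta\in\mathbb R).$$

By the variational formula for relative entropy, replacing Haar measure by a law at relative entropy $E$ from it changes $\mathbb Ef$ by at most $2\ell\sqrt{CE/D}$.

After at most $N$ outcomes, the posterior of $W$ has expected relative entropy at most $N\ln d$ from Haar measure, because each outcome has $d$ values. The conditional law of the next outcome is therefore within $O(\sqrt{N\ln d/d})$ of $P_{\omega,\xi}$ in expected total variation. Summing over the shots gives a total error of

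$$O\big(Nd^{-1/4}+N\sqrt{N\ln d/d}\big)=o(1).\qquad∎$$

Next we consider a stretch of a shot during which no reset occurs.

**Lemma 3 (Evolution without Resets).** *Let $b=B_mU_m\cdots B_1U_1|0\rangle$, where $m\le H$, the $U_t$ are fixed unitaries, and the $B_t$ are as in (11). Let $u^i\in\mathbb R^d$ have entries*

$$u^i_y=\big(\mathbb E_{\text{prior }i}|b_y|^2+1/d\big)^{1/2}.$$

*If $d\ge144H^4$, then $\|u^1-u^i\|_2\le100H^4\sigma_i$ for every $i\ge2$.*

*Proof.* Change the laws of the $d/2$ random types from $\mathsf Q_1$ to $\mathsf Q_i$ one at a time. Consider one mode $v$, with type $(z,x)$. Let $\mathcal F$ consist of the vectors and types of the other $d/2-1$ randomly typed modes. Given $\mathcal F$, the vector $v$ is uniform on the unit sphere of a subspace of dimension $d/2$, independently of its type.

A star denotes the quantity obtained by giving $v$ the reference type. Starred quantities are determined by $\mathcal F$, and

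$$B_t=B_t^*+\theta_tvv^\dagger,\qquad \theta_t=z\prod_{l\in I_t}x_l-(1-\kappa).$$

Now allow $z$ to be complex with $|z|\le1$. Then $|\theta_t|\le2$. Also $\|B_t\|\le1$, because $v$ is an eigenvector of the Hermitian operator $B_t^*$ with eigenvalue $1-\kappa$.

Expand the product defining $b$. Group the terms by the first position $s$ and the last position $t$ at which the rank-one term is chosen. This gives

$$e(z,x):=b-b^*=\sum_{s\le t}\chi_{s,t}\,\langle v,a_s\rangle\,D_tv.$$

Here the vectors $a_s$ and the operators $D_t$ are determined by $\mathcal F$ and have norm at most 1. The scalars are $\chi_{s,s}=\theta_s$ and, for $s<t$,

$$\chi_{s,t}=\theta_s\theta_t\langle v,U_tB_{t-1}\cdots B_{s+1}U_{s+1}v\rangle,$$

so $|\chi_{s,t}|\le4$.

For any unit vector $w$ determined by $\mathcal F$, we have $\mathbb E_v|\langle w,v\rangle|^4\le8/d^2$. The Cauchy–Schwarz and Minkowski inequalities give

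$$\big(\mathbb E_v|\langle w,e(z,x)\rangle|^2\big)^{1/2}\le\lambda:=12H^2/d.$$

Hence the two polynomials

$$\mathbb E_v\,e(z,x)\qquad\text{and}\qquad \mathbb E_v\,e_y(z,x)\overline{e_y(\bar z,x)}$$

are bounded on the unit disc by $\lambda$ and $\lambda^2$, respectively. Neither depends on $x$ at $z=0$. For real $z$, the second equals $\mathbb E_v|e_y|^2$. By Lemma 1, changing the law of the type changes the mean of the first by a vector $\zeta=\zeta(\mathcal F)$ with $\|\zeta\|\le\sigma_i\lambda$. It changes the mean of the second by at most $\sigma_i\lambda^2$.

Let $u,u'$ be the vectors defined as in the lemma before and after this change. Expanding $|b_y^*+e_y|^2$ yields

$$|u_y^2-u_y'^2|\le2\,(\mathbb E|b_y^*|^2)^{1/2}(\mathbb E|\zeta_y|^2)^{1/2}+\sigma_i\lambda^2.$$

Since $\lambda\le d^{-1/2}\le u_y$, we have $(\mathbb E|b_y^*|^2)^{1/2}\le u_y+\lambda\le2u_y$. Dividing by $u_y+u'_y$ gives

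$$|u_y-u_y'|\le4(\mathbb E|\zeta_y|^2)^{1/2}+\sigma_i\lambda^2\sqrt d.$$

Thus $\|u-u'\|_2\le4\sigma_i\lambda+\sigma_i\lambda^2d\le200H^4\sigma_i/d$. Summing over the $d/2$ changes completes the proof. ∎

**Lemma 4 (Information in One Shot).** *There is a constant $C_\gamma$ such that, for all sufficiently large $d$, every shot $\omega$ and every $i\ge2$ satisfy*

$$\Big\|\sqrt{\bar P^1_\omega}-\sqrt{\bar P^i_\omega}\Big\|_2^2\le h_i:=C_\gamma\,\eta_i^{2+\gamma/32}.$$

*If $\omega$ does not use link $i$, the two laws are equal.*

*Proof.* The last claim follows from item 2 of Lemma 1. For the first, we repeatedly use $\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$, which holds for all nonnegative vectors.

Put $H=\lceil2\kappa^{-1}\ln(1/\sigma_i)\rceil$. If $m>H$ in (11), restart the shot from $|0\rangle$ just before its last $H$ steps. By contraction, this changes the outcome law by at most $2\sigma_i^2$ in $\ell_1$. At the cost of an additive $O(\sigma_i)$ in the distance, we may thus assume $m\le H$.

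Let $U_t$ be a unitary representing $g_t$. Put

$$b_{s,t}=B_tU_t\cdots B_{s+1}U_{s+1}|0\rangle,\qquad S_{s,t}=\|b_{s,t}\|^2,$$

with $b_{s,s}=|0\rangle$. Splitting according to the last reset gives

$$\rho=\sum_{s=0}^m\alpha_s\,b_{s,m}b_{s,m}^\dagger,$$

where $\alpha_0=1$ and $\alpha_s\in[\kappa,1]$ is the probability of a reset at step $s$.

The reset times form a Markov chain that moves from $s$ to $t$ with probability $S_{s,t-1}-S_{s,t}$. If all the $S_{s,t}$ change by at most $\epsilon$, each transition law changes by $O(H\epsilon)$. There are at most $H$ transitions, so each $\alpha_s$ changes by $O(H^2\epsilon)$.

Under either prior, $\mathbb E|S_{s,t}-\mathbb ES_{s,t}|=o(1)$. Indeed, telescoping the product defining $b_{s,t}$ gives the analogue of (12) for $S_{s,t}$. The two estimates in the proof of Lemma 2 then bound its fluctuations by $O(d^{-1/2})$ over $W$ and by $O(d^{-1/4})$ over the types.

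Write $u_s^i$ for the vector of Lemma 3 associated with $b_{s,m}$, and write $\bar\alpha^i_s$ for the mean of $\alpha_s$ under prior $i$. In Lemma 3, $\|u^i\|_2^2=\mathbb E\|b\|^2+1\le2$. That lemma therefore shows that the means of each $S_{s,t}$ under the two priors differ by $O(H^4\sigma_i)$. It follows that

$$\mathbb E|\alpha_s-\mathbb E\alpha_s|=o(1),\qquad |\bar\alpha_s^1-\bar\alpha_s^i|=O(H^6\sigma_i)+o(1).$$

For $j\in\{1,i\}$, the law $\bar P^j_\omega$ is thus within $o(1)$ in $\ell_1$ of the vector

$$Q^j(y)=(1-\kappa)\sum_s\bar\alpha_s^j\big((u^j_{s,y})^2-1/d\big)+\kappa/d.$$

Since $\bar\alpha^j_s\ge\kappa$, we have $Q^j(y)\ge\frac\kappa2(u^j_{s,y})^2$ for every $s$. Divide $|Q^1(y)-Q^i(y)|$ by $\sqrt{Q^1(y)}+\sqrt{Q^i(y)}$ and apply this lower bound to each summand. We obtain

$$\big\|\sqrt{Q^1}-\sqrt{Q^i}\big\|_2\le\sqrt{\frac2\kappa}\sum_s\Big(|\bar\alpha_s^1-\bar\alpha_s^i|\,\|u_s^1\|_2+\|u_s^1-u_s^i\|_2\Big)=O(\kappa^{-1/2}H^7\sigma_i)+o(1).$$

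Finally, $\sigma_i^2=1600\,\eta_i^{2+\gamma/16}$ and $H^{14}=O_\gamma(\eta_i^{-\gamma/32})$. This proves the lemma. ∎

*Proof of Theorem 3(b).* Call an instance from prior 1 *typical* if its gaps lie in $[\eta_i,3\eta_i]$. We may assume that the expected number of shots is at most $d^{1/5}$ on every typical instance, since otherwise we are done. Let $\bar N_i$ be the expected number of shots that use link $i$, under prior 1 conditioned on typicality.

Fix $i\ge2$. Abort the protocol if it attempts more than $10d^{1/5}$ shots in total, or more than $10\bar N_i$ shots that use link $i$. By Markov's inequality, the truncated protocol outputs link 1 with probability at least $0.7-o(1)$ under prior 1. Under prior $i$, it does so with probability at most $0.1+o(1)$. By Lemma 2, for large $d$, the transcripts generated from fresh samples of $\bar P^1_\omega$ and of $\bar P^i_\omega$ have total variation distance at least $1/2$.

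By Lemma 4, the affinity $\sum_y\sqrt{\bar P^1_\omega(y)\bar P^i_\omega(y)}$ is at least $1-h_i/2$ for a shot that uses link $i$, and it equals 1 for any other shot. Backward induction on the protocol's decision tree shows that the two transcripts have affinity at least $1-5\bar N_ih_i$. Squared total variation is at most twice the deficit in affinity, so

$$10\,\bar N_ih_i\ge\tfrac14.$$

The expected cost, averaged over typical instances, is therefore at least

$$\sum_{i=2}^L\bar N_i\ge\frac1{40C_\gamma}\sum_{i=2}^L\eta_i^{-2-\gamma/32}.$$

Some typical instance has at least this expected cost, and its gaps satisfy $\Delta_i\ge\eta_i$. ∎
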